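# Qualitative robustness and randomized selection: is the coin dispensable?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a set-valued functional whose uniformly randomized version is qualitatively robust at every law on the real line, while none of its nonrandomized, permutation-invariant versions is qualitatively robust at any law. For i.i.d. data in a Polish space with at least two points, and functionals with compact range, randomization can always be dispensed with at $P$ if and only if $P$ is not a point mass and charges an isolated point. For a range of $k$ points, $k$ even, we find the exact worst-case loss of robustness at every other $P$.

*Keywords and phrases:* qualitative robustness, set-valued functional, elimination of randomization, Ramsey theory.

## 1. Lawful versions

Qualitative robustness, introduced by Hampel [10], asks that the distribution of a statistic react little to a small change in the distribution of the data. Our data are independent, identically distributed elements of a Polish space $\mathcal X$ with at least two points. The statistics $t_n$, possibly randomized, take values in a compact metric space $\Theta$. We write $\mathcal L_Q(t_n)$ for the law of $t_n$ under sampling from $Q\in\mathcal P(\mathcal X)$, and $\pi$ for the Prokhorov metric.

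**Definition 1.** A procedure $t=(t_n)$ is *qualitatively robust* at $P$ if for every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that
$$\pi(\mathcal L_P(t_n),\mathcal L_Q(t_n))<\epsilon\quad\text{whenever } \pi(P,Q)\le\delta \text{ and } n\ge n_0. \tag{1}$$
Its *oscillation* at $P$ is
$$\omega_P(t)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup\bigl\{\pi(\mathcal L_Q(t_n),\mathcal L_{Q'}(t_n)):\pi(P,Q)\le\delta,\ \pi(P,Q')\le\delta\bigr\}.$$

As in Huber [11] and in the proofs of Mizera [13], $n_0$ does not depend on $Q$. Robustness at $P$ thus means that $\omega_P(t)=0$. When $\Theta=[k]=\{1,\dots,k\}$, the Prokhorov distance on $\mathcal P(\Theta)$ is the total variation distance. We denote by $u_S$ the uniform law on $S\subseteq[k]$.

Many procedures leave some freedom of choice; the median of an even number of observations is an interval. A *functional* $T$ will therefore assign to each law a nonempty closed subset of $\Theta$. The values allowed at a sample $x\in\mathcal X^n$ form the set $T(\Delta_x)$, where $\Delta_x$ is the empirical probability. To give such a procedure a distribution, Mizera [13] introduced its lawful versions, selections that may be randomized.

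**Definition 2.** A *lawful version* of $T$ draws $t_n$ from a Markov kernel $\nu_n(x,\cdot)$ that is symmetric in $x_1,\dots,x_n$ and concentrated on $T(\Delta_x)$. A *pure version* is a sequence of symmetric Borel functions $s_n$ with $s_n(x)\in T(\Delta_x)$. For $\Theta=[k]$, the *uniform version* has $\nu_n(x,\cdot)=u_{T(\Delta_x)}$.

A pure version may depend on $n$ in any way, but it may not use the order of the observations. Given $\Delta_x$, that order is uniformly random, so a rule using it is a randomized version in disguise.

For the median, it does not matter to qualitative robustness whether we take the midpoint, an endpoint or a random point of the interval. Mizera [13] explains this in general. Call $T$ *consistent* at $Q$ if the greatest distance from a point of $T(\Delta_x)$ to $T(Q)$ tends to zero in probability under $Q$. Call $T$ *regular* if

- (R1) it is consistent at every law, and
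- (R2) every $\theta\in T(Q)$ is the limit of $T(Q_j)$ for some empirical probabilities $Q_j\to Q$ at which $T$ is univalued.

By his Theorem 1, weak continuity of $T$ at $P$ makes every lawful version robust at $P$. By his Theorem 2, robustness of one lawful version of a regular $T$ implies weak continuity. For regular functionals, then, randomization never helps.

We ask how far this conclusion extends. Without regularity one can easily make a bad selection. One may still expect that a robust randomized selection can always be replaced by a robust pure one, because even an unordered sample contains randomness. For instance, the parity of the number of positive observations is asymptotically a fair coin, uniformly in a Prokhorov neighborhood of the standard normal law. The difficulty is that such a coin is computed from the same data as the constraint $T(\Delta_x)$, and need not be independent of it.

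## 2. Pure versions

A variant of the usual converse to Hampel's theorem shows that dropping (R2) alone does little harm.

**Proposition 1.** *Suppose that $T$ is consistent throughout a neighborhood of $P$, and has a lawful version qualitatively robust at $P$. Then $T$ has a selection weakly continuous at $P$. If $\Theta$ is finite, then some pure version is qualitatively robust at $P$.*

Waiving (R1) at countably many laws changes the picture.

**Theorem 1.** *Let $k$ be even, and let $\mathcal X$ have no isolated points. There is a functional $T$, with $\Theta=[k]$, such that*

*(a) its uniform version satisfies $\sup_Q\pi(\mathcal L_Q(t_n),u_{[k]})=O(1/n)$, and so is qualitatively robust at every law;*

*(b) $\omega_P(s)\ge k/(k+2)$ for every pure version $s$ and every law $P$;*

*(c) $T$ satisfies (R2). It equals $[k]$, and hence is consistent, at all but countably many laws.*

*If $\mathcal X$ has both isolated and nonisolated points, there is a functional satisfying (a), and satisfying (b) at every $P$ that charges no isolated point.*

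For large $k$, every pure version thus has nearly singular distributions under two laws arbitrarily close to $P$. The uniform version has almost the same distribution under all laws. By Proposition 1, the exceptional set in (c) has to be dense, so it cannot be made finite.

The phenomenon is not caused by the absence of Hampel's pointwise continuity assumption, or by discrete perturbations.

**Proposition 2.** *(i) The functional of Theorem 1 has a lawful version that satisfies the bound in (a) and has kernels continuous in the data. For this version, (1) holds at every $P$ with $n_0=1$.*

*(ii) For $\mathcal X=\mathbb R^d$ and even $k$, there is a functional satisfying (a), for which (b) holds even if the laws $Q,Q'$ in the definition of $\omega_P$ must have $C^\infty$ densities.*

The classical result on eliminating randomization is that of Dvoretzky, Wald and Wolfowitz [7]. For finitely many actions and finitely many *nonatomic* laws, every randomized rule has a nonrandomized equivalent. Robustness requires uniformity over infinitely many laws, and here the role of atoms is reversed. Smooth densities do not help, while a single atom at a known place does.

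**Theorem 2.** *Let $a\in\mathcal X$, and let $t$ be drawn from a symmetric Markov kernel $\nu$ from $\mathcal X^n$ to $[k]$. There is a symmetric Borel function $s$, with $\nu(x,\{s(x)\})>0$ for all $x$, such that*
$$\pi(\mathcal L_Q(s),\mathcal L_Q(t))\le\frac{k^2}{2\sqrt{nq(1-q)}}$$
*for every $Q$ with $q=Q(\{a\})\in(0,1)$.*

The order $n^{-1/2}$ cannot be improved: take $q=1/2$, and a rule that tosses a fair coin when $a$ occurs exactly $\lfloor n/2\rfloor$ times and is deterministic otherwise.

To measure what is lost by forbidding randomization, put
$$\Omega_k(P)=\sup_T\ \inf_s\ \omega_P(s).$$
The supremum is over functionals with $\Theta=[k]$ that have a lawful version robust at $P$. The infimum is over their pure versions.

**Theorem 3.** *(i) Suppose that $P$ is not a point mass and charges an isolated point of $\mathcal X$. Then, for every compact $\Theta$, a functional with a lawful version qualitatively robust at $P$ has a pure version qualitatively robust at $P$. In particular, $\Omega_k(P)=0$.*

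*(ii) If $P$ is not a point mass and charges no isolated point, then for every even $k$,*
$$\Omega_k(P)=\frac{k}{k+2}.$$

*(iii) If $P$ is a point mass, then $\Omega_k(P)=1-1/k$ for every $k\ge2$.*

The condition in (i) is therefore necessary and sufficient for randomization to be always dispensable, and the constant in Theorem 1 is the best possible.

## 3. Proofs

We use the theorem of Nešetřil and Rödl [16], in the form given by Evans, Hubička and Nešetřil [8, Theorem 1.2]. A relational structure is a *free amalgam* of two induced substructures if they cover it and every tuple of every relation lies in one of them.

> Let a class of finite relational structures be closed under isomorphisms, induced substructures and free amalgams, including disjoint unions. Let $G,B$ be members equipped with linear orders, and let $k\ge2$. There is a linearly ordered member $H$ such that every $k$-coloring of the copies of $G$ in $H$ is constant on those lying in some copy of $B$. Copies are induced and respect the order.

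Fix $k\ge2$ and $n\ge3$, and let $M=n^3$. A *system* consists of a finite set $V$, a map $\tau:V\to[M]$, and a nonempty *label* $\Lambda(e)\subseteq[k]$ for each $n$-element set $e\subseteq V$. A *pattern* is a system with $V=[M]$ and $\tau$ the identity. For a probability $w$ on $V$ and $c\in[k]$, let
$$b_c(w)=\sum_e w[e]\Bigl(u_{\Lambda(e)}(c)-\frac1k\Bigr),\qquad w[e]=n!\prod_{v\in e}w(v).$$
Here $w[e]$ is the probability that $n$ independent draws from $w$ enumerate $e$. Hence
$$\sum_e w[e]\le1,\qquad w[e]\le \frac{n!}{n^n}\le\min\Bigl\{\frac1n,\,2^{1-n}\Bigr\}. \tag{2}$$
A system is *balanced* if $|b_c(w)|\le1/n$ for all $c$ and $w$. The letter $E$ will range over the $n$-element subsets of $[M]$.

**Lemma 1.** *There is a balanced system $H_n=(V,\tau,\Lambda)$ with the following property. Suppose that $f(e)\in\Lambda(e)$ for every $e$. Then there is a function $F$, with $F(E,S)\in S$ for all $E$ and all nonempty $S\subseteq[k]$, such that every balanced pattern $G$ has an embedding $h:[M]\to V$ that preserves $\tau$ and the labels and satisfies*
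$$f(h(E))=F(E,\Lambda_G(E))\quad\text{for all }E.$$

*Proof.* Regard a system as a relational structure, with a unary relation for each value of $\tau$ and a symmetric $n$-ary relation for each label other than $[k]$. Subsystems of balanced systems are balanced.

Consider a free amalgam of balanced systems on $V_1$ and $V_2$. Among the maximizers of $|b_c|$, take a $w$ with the smallest support. Suppose that this support contains $v_1\in V_1\setminus V_2$ and $v_2\in V_2\setminus V_1$. Every $e$ containing both has label $[k]$ and contributes nothing to $b_c$. So $b_c$ is affine under transfers of mass between $v_1$ and $v_2$, and one of the two complete transfers does not decrease $|b_c|$. This contradicts the choice of $w$. Thus $w$ is carried by $V_1$ or by $V_2$, and the amalgam is balanced. The Nešetřil–Rödl theorem therefore applies to balanced systems.

Let $B_0$ be the disjoint union of all balanced patterns, placed one after another, each in its natural order. Each pair $(E,S)$ defines an ordered system on $E$, with $\tau$ the inclusion and with label $S$. List these systems as $G_1,\dots,G_r$. Each occurs in $B_0$, because by (2) a pattern with at most one label different from $[k]$ is balanced.

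Obtain $B_i$ by applying the theorem to $G_i$ and $B_{i-1}$, and set $H_n=B_r$. Given $f$, descend from $B_r$ through copies of $B_{r-1},\dots,B_0$, making $f$ constant on the copies of $G_r,\dots,G_1$ in turn. In the resulting copy of $B_0$, these constants define $F$. □

**Lemma 2.** *There is $n_1=n_1(k)\ge3$ such that the following holds for $n\ge n_1$. If the labels of a random pattern are independent and $\mathbb E\,u_{\Lambda(E)}=u_{[k]}$ for every $E$, then the pattern is balanced with probability at least $1-1/n$.*

*Proof.* For fixed $c$ and $w$, the terms of $b_c(w)$ are independent and centered, and lie in intervals of lengths $w[E]$. By (2) and Hoeffding's inequality,
$$\mathbb P\bigl[|b_c(w)|>1/(2n)\bigr]\le2\exp(-2^{n-2}/n^2).$$
Every $w$ is within total variation distance $1/(2n^2)$ of a probability $w'$ whose weights are multiples of $n^{-5}$. Now $b_c(w)$ is the $w^n$-expectation of a function with values in an interval of length one, so $|b_c(w)-b_c(w')|\le1/(2n)$. The probability of an unbalanced pattern is thus at most
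$$2k(n^5+1)^{n^3}\exp(-2^{n-2}/n^2),$$
which is below $1/n$ for large $n$. □

**Lemma 3.** *Let $k$ be even and $n\ge n_1$, and let $f$ be as in Lemma 1. There are $A\subseteq[k]$ and $h,h':[M]\to V$, with $\tau\circ h=\tau\circ h'=\mathrm{id}$, such that for uniformly random $E$,*
$$\mathbb P[f(h(E))\notin A]+\mathbb P[f(h'(E))\in A]\le\frac2{k+2}+\frac2n.$$

*Proof.* For each $E$, order $[k]$ by successive choices:
$$c_1=F(E,[k]),\qquad c_{i+1}=F(E,[k]\setminus\{c_1,\dots,c_i\}).$$
For $|A|=k/2$, let $r(E,A)$ be the number of elements preceding the first element of $A$ in this order, and let $\bar r(A)$ be its average over $E$. If $A$ is uniformly random, then $r(E,A)$ has mean $(k/2)/(k/2+1)=k/(k+2)$. We may therefore fix $A$ with
$$\bar r(A)+\bar r(A^c)\le \frac{2k}{k+2}. \tag{3}$$

Construct a random pattern, independently for different $E$. With $r=r(E,A)$, let
$$\Lambda(E)=\begin{cases}\{c_1,\dots,c_r\}&\text{with probability } r/k,\\ \{c_{r+1},\dots,c_k\}&\text{with probability }1-r/k.\end{cases}$$
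Then $\mathbb E\,u_{\Lambda(E)}=u_{[k]}$. In the second case, $F(E,\Lambda(E))=c_{r+1}\in A$. The proportion of sets $E$ with $F(E,\Lambda(E))\in A$ thus has mean at least $1-\bar r(A)/k$. By Lemma 2, this proportion is at least $1-\bar r(A)/k-1/n$ for some balanced realization. Lemma 1 supplies its embedding $h$.

The same construction for $A^c$ gives $h'$, and (3) finishes the proof. □

For $D\in\mathbb R^k$, write $D(B)=\sum_{c\in B}D_c$. Let
$$\mathcal C=\bigl\{D\in\mathbb R^k: D([k])=0,\ D(B)\le|B|(k-|B|)\text{ for all }B\subseteq[k]\bigr\}.$$
This set is convex and contains $0$. Its elements satisfy $|D(B)|\le k^2/4$.

**Lemma 4.** *Let $D\in\mathcal C$, let $\nu$ be a probability on $[k]$, and let $c$ maximize $D_c+\nu_c$ over the support of $\nu$. Then $D+\nu-\delta_c\in\mathcal C$.*

*Proof.* The coordinates sum to zero, and the constraint for $B$ is immediate if $c\in B$ or $\nu(B)=0$. Otherwise, take $i\in B$ with $\nu_i>0$, and put $D'=D+\nu$ and $m=|B|$. Since $D'_i\le D'_c$,
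$$\begin{aligned}2D'(B)&\le D'(B\cup\{c\})+D'(B\setminus\{i\})\\&\le(m+1)(k-m-1)+(m-1)(k-m+1)+2=2m(k-m).\qquad\square\end{aligned}$$

For a probability $p$ on $[k]$, the *$p$-random order* is obtained by sampling without replacement, with probabilities proportional to $p$. Elements of probability zero come last, in increasing order. For an order $o$ and $A\subseteq[k]$, let $R(o,A)$ be the longest initial segment of $o$ that lies wholly in $A$ or wholly in $A^c$.

**Lemma 5.** *If $O$ is the $p$-random order, then $\mathbb E\,p(R(O,A))\ge2/(k+2)$ for every $A$.*

*Proof.* Let $\alpha=p(A)$, $\beta=1-\alpha$ and $z=\alpha\beta$. If $z=0$, then $p(R(O,A))=1$. Otherwise, an element $c\in A$ belongs to $R(O,A)$ exactly when it precedes all of $A^c$, which has probability $p_c/(p_c+\beta)$. The case $c\notin A$ is symmetric. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\,p(R(O,A))&=\sum_{c\in A}\frac{(p_c/\sqrt\beta)^2}{1+p_c/\beta}+\sum_{c\notin A}\frac{(p_c/\sqrt\alpha)^2}{1+p_c/\alpha}\\&\ge\frac{(\alpha/\sqrt\beta+\beta/\sqrt\alpha)^2}{k+\alpha/\beta+\beta/\alpha}=\frac{1-3z+2z^{3/2}}{1+(k-2)z}.\end{aligned}$$
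The last expression decreases on $(0,1/4]$, and equals $2/(k+2)$ at $z=1/4$. □

We also need the standard fact that the binomial probabilities $\beta_0,\dots,\beta_n$ with parameter $q$ are unimodal and satisfy
$$\max_m\beta_m\le(nq(1-q))^{-1/2}. \tag{4}$$

*Proof of Proposition 1.* Along a subsequence, $\mathcal L_P(t_n)$ converges to some $\mu$. Fix $\theta$ in the support of $\mu$. Given $r>0$, let $m>0$ be the $\mu$-measure of the open $r$-ball about $\theta$, and apply (1) with $\epsilon<\min\{r,m/2\}$. For $Q$ near $P$, the statistic $t_n$ then lies within $2r$ of $\theta$ with probability at least $m/2$, for infinitely many $n$. Consistency at $Q$ gives $\operatorname{dist}(\theta,T(Q))\le2r$. Hence $\theta\in T(P)$, and choosing a point of $T(Q)$ nearest to $\theta$ gives a selection weakly continuous at $P$.

If $\Theta$ is finite, then $\theta\in T(Q)$ for all $Q$ in an open ball about $P$. Set $s_n(x)=\theta$ when $\Delta_x$ is in this ball. Otherwise take the first point, in a fixed order, of the support of $\nu_n(x,\cdot)$. By Lemma 4 of [13], for any $\eta>0$ the first case has probability at least $1-\eta$, uniformly in large $n$ and in $Q$ sufficiently near $P$. So $s$ is robust at $P$. □

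*Proof of Theorem 1.* Let $d_1,d_2,\dots$ be a sequence dense in the set $\mathcal X'$ of nonisolated points. For each $n\ge n_1$ and each $y\in\{d_1,\dots,d_n\}^{n^3}$, place a copy of $H_n$ in $\mathcal X$, with every vertex $v$ within $1/n$ of $y_{\tau(v)}$. There are countably many copies, each is finite, and every ball centered in $\mathcal X'$ is infinite. So the copies can be placed injectively and disjointly.

If $e$ is an $n$-element subset of a copy of $H_n$, set $T(\Delta_e)=\Lambda(e)$. At all other laws, set $T=[k]$.

(a) Consider a sample of size $N$ from $Q$, and fix $c\in[k]$. Samples enumerating an $N$-element subset of a given copy $V$ of $H_N$ contribute at most $Q(V)^N/N$, in absolute value, to $\mathcal L_Q(t_N)(c)-1/k$, because $H_N$ is balanced. Summed over the disjoint copies, this is at most $1/N$.

Any other sample with $T(\Delta_x)\ne[k]$ consists of $n\ge3$ distinct values, each repeated $\ell=N/n\ge2$ times. Over the $n$-element sets $e$ of atoms of $Q$, the products $\prod_{v\in e}Q(\{v\})$ are at most $n^{-n}$ and sum to at most $1/n!$. Let $\gamma_j=j!\,\mathrm e^j/j^j$, so that $2\sqrt j\le\gamma_j\le\mathrm e\sqrt j$. For given $n$, such samples have probability at most
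$$\frac{N!}{(\ell!)^n}\,\frac{n^{-n(\ell-1)}}{n!}=\frac{\gamma_N}{\gamma_n}\Bigl(\frac{\mathrm e}{\gamma_\ell}\Bigr)^n\le\Bigl(\frac{\mathrm e}2\Bigr)^{n+1}\ell^{-(n-1)/2}\le\frac nN\Bigl(\frac{\mathrm e}2\Bigr)^{n+1}2^{-(n-3)/2}.$$
Since $\mathrm e/2<\sqrt2$, the sum over $n$ is $O(1/N)$, uniformly in $Q$.

(b) Let $P$ charge no isolated point. There are only countably many such points, so $P(\mathcal X')=1$. We can thus choose $y^{(n)}\in\{d_1,\dots,d_n\}^{n^3}$ with $\Delta_{y^{(n)}}\to P$.

On the corresponding copy of $H_n$, a pure version defines $f(e)=s_n(e)\in\Lambda(e)$. Take $A,h,h'$ from Lemma 3, and let $Q_n,Q_n'$ be uniform on the images of $h,h'$. Both are within Prokhorov distance $1/n$ of $\Delta_{y^{(n)}}$, so both tend to $P$. Under either law, a sample of size $n$ has a tie with probability at most $\binom n2/n^3\le1/(2n)$. Given that there is no tie, the sample corresponds to a uniformly random $E$. Therefore
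$$\mathcal L_{Q_n}(s_n)(A)-\mathcal L_{Q_n'}(s_n)(A)\ge\frac k{k+2}-\frac3n. \tag{5}$$

(c) Only (R2) needs proof. Now $\mathcal X'=\mathcal X$. Given $P$ and $c$, choose $y^{(n)}$ so that the empirical probability of its first $n$ coordinates tends to $P$. By the proof of Lemma 1, the corresponding copy of $H_n$ contains a set $e_n$ with $\tau(e_n)=[n]$ and label $\{c\}$. Then $\Delta_{e_n}\to P$ and $T(\Delta_{e_n})=\{c\}$. □

*Proof of Proposition 2.* (i) Let $K_N$ be the finite set occupied by the copies of $H_n$ with $n\le N$, and take $z\notin K_N$. Choose continuous functions $\psi_v:\mathcal X\to[0,1]$, $v\in K_N$, with disjoint supports and $\psi_v(v)=1$. Replace each observation $x_i$, independently, by $v$ with probability $\psi_v(x_i)$ and by $z$ with the remaining probability. Then apply the uniform version.

The resulting kernel is continuous. It is lawful, because a sample with $T(\Delta_x)\ne[k]$ lies in $K_N$ and is not moved. Its law under $Q$ is that of the uniform version under another probability, so the bound in (a) persists. Finally, its law is weakly continuous in $Q$ for each $N$, so the finitely many $N<n_0$ can be included in (1) by decreasing $\delta$.

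(ii) Surround each vertex $v$ of each copy of $H_n$ by an open ball $B_v$ of radius at most $1/n$, with the balls for the same $n$ disjoint. If the points of $x\in\mathcal X^n$ lie one in each $B_v$, $v\in e$, for an $n$-element subset $e$ of a copy of $H_n$, let $T(\Delta_x)=\Lambda(e)$. Elsewhere let $T=[k]$. The proof of (a) applies with the weights $Q(B_v)$.

Given $s_n$, the Lebesgue density theorem lets us choose $z_v\in B_v$ so that every tuple $z_e=(z_v)_{v\in e}$ is a density point of the level set of $s_n$ containing it; almost every choice will do. Apply Lemma 3 to $f(e)=s_n(z_e)$. Convolve the two resulting uniform laws with a compactly supported smooth density scaled by $\rho$. As $\rho\to0$, the probability that $s_n=f(e)$ at the perturbed tuple $z_e$ tends to one. For sufficiently small $\rho=\rho_n$, the smoothed laws tend to $P$ and satisfy (5) with $4/n$ in place of $3/n$. □

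*Proof of Theorem 2.* Up to order, a sample is described by the list $y=(y_1,\dots,y_m)$ of its entries different from $a$, where $0\le m\le n$. Write $\nu(y)$ for the value of the kernel at this sample, and $y^{-i}$ for the list with $y_i$ deleted. Define, by induction on $m$,
$$\bar D(y)=\frac1m\sum_{i=1}^mD(y^{-i}),\qquad D(y)=\bar D(y)+\nu(y)-\delta_{s(y)},$$
with $\bar D=0$ for the empty list. Here $s(y)$ is the least maximizer of $\bar D(y)+\nu(y)$ over the support of $\nu(y)$. These functions are symmetric and Borel. By convexity and Lemma 4, $\bar D$ and $D$ take values in $\mathcal C$.

Write $Q=q\delta_a+(1-q)Q_0$, and let $\mathbf d_m=\int D\,\mathrm dQ_0^m$ and $\mathbf d_{-1}=0$. Integrating the recursion gives
$$\int(\nu-\delta_s)\,\mathrm dQ_0^m=\mathbf d_m-\mathbf d_{m-1}.$$
Let $\beta_m$ be the binomial probabilities with parameter $1-q$, and put $\beta_{n+1}=0$. For $B\subseteq[k]$, summation by parts yields
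$$\mathcal L_Q(t)(B)-\mathcal L_Q(s)(B)=\sum_{m=0}^n(\beta_m-\beta_{m+1})\,\mathbf d_m(B).$$
By unimodality, this is at most $(k^2/4)\cdot2\max_m\beta_m$ in absolute value. Now use (4). □

*Proof of Theorem 3.* In the upper bounds, $t$ is a lawful version robust at $P$, with kernels $\nu_n$, and $p_n=\mathcal L_P(t_n)$.

(i) Let $a$ be isolated, with $0<P(\{a\})<1$. Partition $\Theta$ into at most $n^{1/8}$ Borel cells of diameter at most $r_n$, where $r_n\to0$. Use Theorem 2 to select a cell of positive $\nu_n(x,\cdot)$-measure. Let $s_n(x)$ be a point in the support of the restriction of $\nu_n(x,\cdot)$ to that cell. By the Kuratowski–Ryll-Nardzewski selection theorem, this point can be taken to be a Borel function of the restricted measure. It lies in $T(\Delta_x)$ and in the closure of the cell. So, with $q=Q(\{a\})$,
$$\pi(\mathcal L_Q(s_n),\mathcal L_Q(t_n))\le r_n+\frac{n^{-1/4}}{2\sqrt{q(1-q)}}.$$
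Since $a$ is isolated, $q$ is weakly continuous in $Q$. The bound thus tends to zero uniformly near $P$, and $\omega_P(s)=0$.

(ii) The lower bound is Theorem 1. For the upper bound, we select the first available value in an order generated from the data.

Fix $\eta\in(0,1)$. Take a continuous $g:\mathcal X\to[0,1]$ with variance $\sigma^2>0$ under $P$, and let $W\sim N(0,\sigma^2)$. As $\lambda\to\infty$, the density of $\lambda W$ modulo one tends uniformly to one. Fix $\lambda$ for which it is at least $1-\eta$.

Partition $[0,1)$ into intervals $J_n(o)$, indexed by the orders of $[k]$, whose lengths are the probabilities for the $p_n$-random order. Let $o_n(x)=o$ when
$$\lambda n^{-1/2}\sum_{i=1}^ng(x_i)\bmod1\ \in J_n(o).$$
Let $s_n(x)$ be the first element of the support of $\nu_n(x,\cdot)$ in the order $o_n(x)$. This is a pure version.

There are $n_j\to\infty$, laws $Q_j,Q_j'\to P$ and a fixed $A\subseteq[k]$ such that
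$$\mathcal L_{Q_j}(s_{n_j})(A^c)+\mathcal L_{Q_j'}(s_{n_j})(A)\to1-\omega_P(s). \tag{6}$$
We may assume that $p_{n_j}\to p$, and that the length of each $J_{n_j}(o)$ tends to some $\rho(o)$. We claim that for all $c$ and $o$,
$$\liminf_j\ \mathbb E_{Q_j}\bigl[\nu_{n_j}(X,\{c\})\,\mathbf 1\{o_{n_j}(X)=o\}\bigr]\ge(1-\eta)\,p(c)\,\rho(o), \tag{7}$$
and likewise for $Q_j'$.

To prove this, put $W_j=n_j^{-1/2}\sum_i\bigl(g(X_i)-\int g\,\mathrm dQ_j\bigr)$. Since $g$ is bounded and its variance under $Q_j$ tends to $\sigma^2$, we have $\mathbb E_{Q_j}\mathrm e^{zW_j}\to\mathrm e^{\sigma^2z^2/2}$ for every real $z$. Let $Q_j^z$ have $Q_j$-density proportional to $\exp(zg/\sqrt{n_j})$. Then $Q_j^z\to P$, so the robustness of $t$ gives
$$\mathbb E_{Q_j}\bigl[\nu_{n_j}(X,\{c\})\,\mathrm e^{zW_j}\bigr]=\mathcal L_{Q_j^z}(t_{n_j})(c)\ \mathbb E_{Q_j}\mathrm e^{zW_j}\to p(c)\,\mathrm e^{\sigma^2z^2/2}.$$
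By the continuity theorem for moment generating functions, the measures
$$\mu_j(S)=\mathbb E_{Q_j}\bigl[\nu_{n_j}(X,\{c\})\,\mathbf 1\{W_j\in S\}\bigr]$$
converge weakly to $p(c)N(0,\sigma^2)$, and hence uniformly over intervals.

The event $o_{n_j}(X)=o$ has the form $W_j\in S_j$, where $S_j$ consists of the translates of one interval by the multiples of $1/\lambda$. On a bounded range, the number of these intervals is bounded in $j$. By tightness, $\mu_j(S_j)-p(c)\mathbb P[W\in S_j]\to0$. The choice of $\lambda$ now gives (7).

Suppose that $o_n(x)=o$. Whenever $\nu_n(x,R(o,A))>0$, we have $s_n(x)\in R(o,A)$. Hence
$$\mathbf 1\{s_n(x)\in R(o,A)\}\ge\nu_n(x,R(o,A)).$$
Use this under $Q_j$ for the orders with $R(o,A)\subseteq A^c$, and under $Q_j'$ for the remaining orders. By (6), (7), and Lemma 5 applied to each $p_{n_j}$,
$$1-\omega_P(s)\ge(1-\eta)\sum_o\rho(o)\,p(R(o,A))\ge(1-\eta)\frac2{k+2}.$$
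As $\eta$ was arbitrary, $\Omega_k(P)\le k/(k+2)$.

(iii) Choose $c_n$ with $p_n(c_n)\ge1/k$. Select $c_n$ whenever it belongs to the support of $\nu_n(x,\cdot)$, and the least element of that support otherwise. Then $\mathcal L_Q(s_n)(c_n)\ge\mathcal L_Q(t_n)(c_n)$ for all $Q$, and the robustness of $t$ gives $\omega_P(s)\le1-1/k$.

For the reverse inequality, let $P=\delta_a$ and take $b\ne a$. For $r$ prime and integers $j$ with $\sqrt r\le j\le r/2$, put
$$T\bigl((1-j/r)\delta_a+(j/r)\delta_b\bigr)=\{c\},\qquad c\equiv j\pmod k.$$
Elsewhere put $T=[k]$.

Condition on a sample of size $n$ lying in $\{a,b\}$, and let $\beta_i$ be the binomial probabilities for the number of $b$'s. The conditional probability that the uniform version equals $c$ differs from $1/k$ by
$$\sum_{r\mid n,\ r\text{ prime}}\ \sum_{\sqrt r\le j\le r/2}\beta_{jn/r}\Bigl(\mathbf 1\{j\equiv c \ (\mathrm{mod}\ k)\}-\frac1k\Bigr).$$
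The last factor sums to at most one in absolute value over any interval of integers. A nonnegative unimodal sequence is a positive combination of indicators of intervals, with total weight equal to its maximum. So each inner sum is bounded in absolute value by $\max_j\beta_{jn/r}$.

The indices $i=jn/r$ lie in $[\sqrt n,n/2]$, and $\beta_i$ is largest when the binomial parameter is $i/n$. By (4), $\beta_i\le\sqrt2\,n^{-1/4}$. As $n$ has at most $\log_2n$ prime divisors, the law of the uniform version tends to $u_{[k]}$ uniformly in $Q$. This version is therefore robust.

Now let $n$ run through the primes, and let $Q_n=(1-n^{-1/4})\delta_a+n^{-1/4}\delta_b$. Under $Q_n$, the set $T(\Delta_x)$ is a singleton with probability tending to one. Every pure version thus has $\mathcal L_{Q_n}(s_n)\to u_{[k]}$, whereas $\mathcal L_P(s_n)$ is a point mass. Since $Q_n\to P$, we obtain $\omega_P(s)\ge1-1/k$. □

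## 4. Final remarks

Converses to Hampel's theorem were also given by Cuevas [6], Krätschmer, Schied and Zähle [12] and Zähle [17]. They concern univalued procedures and assume consistency, so the present question does not arise in them. It comes from the lawful versions of Mizera [13], and we know of no earlier treatment of it.

Several ingredients of the proofs are borrowed. Ramsey's theorem was used to make an arbitrary algorithm behave canonically by Moran, Snir and Manber [14], and in a statistical setting by Alon, Livni, Malliaris and Moran [2]. The transfer of mass in Lemma 1 is the argument of Motzkin and Straus [15]; here it shows that the Ramsey construction preserves the robustness of the randomized version. The rule in Lemma 4 is a greedy rule for the carpool problem of Fagin and Williams [9], studied by Coppersmith et al. [5]. For convex invariant regions in such error diffusion, see Adler et al. [1]. Theorem 2 adds the averaging over subsamples, which takes the place of a time order. Selecting the first available value in a random order is the device of Broder [4], shown by Bavarian et al. [3] to be optimal for a different problem, that of correlated sampling.

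The results have limits. For odd $k\ge3$, the proof of Theorem 3(ii) gives only
$$\frac{k-1}{k+1}\le\Omega_k(P)\le\frac k{k+2}.$$
The lower bounds use perturbations that vary with $n$, so they rely on the uniformity of $n_0$ in Definition 1. The functional of Theorem 1 is built for the purpose, and is not one that anybody would use on data. It shows that, on the real line, the irrelevance of randomization does not follow from the definition of qualitative robustness, and needs a further hypothesis such as consistency.
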